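\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,parskip,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\za}{\zeta_{\mathrm{approx}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\bf A Short Convergence Proof for Two Time-scale\\[2mm] (Natural) Actor-Critic Algorithms}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two time-scale actor-critic (AC) and natural actor-critic (NAC) algorithms learn from a Markov chain whose transition kernel changes with every update. Xu, Wang and Liang (2020) obtained finite-sample rates for them through a long analysis of the resulting bias. In this paper, we derive these rates from two short lemmas. The main one is a telescoping estimate: at each time, the sampled state can be replaced by a stationary one, in expectation, at the cost of one critic stepsize. It is applied once for the critic and once for the actor. The proof needs no mixing-time window, auxiliary chain, martingale decomposition or repeated refinement of bounds. It covers every stepsize regime of the original theorems, with the same powers of $(1-\gamma)^{-1}$ and fewer logarithms. With the best stepsizes, the rates are $\cO(T^{-2/5}\log T)$ for AC and $\cO(T^{-1/4}\log T)$ for NAC. One coefficient in the non-vanishing term of the original NAC bound has to be changed, and we give an example in which the bound fails as printed.
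\end{abstract}

\section{Introduction}

An actor-critic algorithm \citep{konda2003} improves a parameterized policy with the help of a learned model of its value. In the two time-scale design, the policy (the actor) and the model (the critic) both move after each sample, and the critic takes the larger steps. The next sample then depends on the parameters, while the parameters depend on all earlier samples. Hence neither update is conditionally unbiased.

\citet{xu2020} proved three finite-sample theorems for this design with a compatible linear critic. The first bounds the tracking error of the critic. The second and third use it to obtain rates for AC and NAC. Their analysis rests on sixteen lemmas. It moves every iterate back by a mixing time, compares the trajectory with an auxiliary chain, estimates the cross terms separately for the critic and the actor, and then improves a preliminary rate by repeated substitution.

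{\em The purpose of this paper is to obtain all three rates, for the same algorithms and assumptions, from one elementary estimate of the Markovian bias.}

\subsection{Our Contributions}

The proof uses none of the lemmas of \citet{xu2020}. From reinforcement learning it needs only the Bellman equation and the textbook identities \eqref{eq:standard}. Three observations make it short.
\begin{itemize}
\item[(a)] The bias can be bounded at each fixed time for any bounded Lipschitz test function (Lemma~\ref{lem:bias}). The proof is one telescoping sum, and it uses nothing about the updates except their size. After this lemma, both recursions are analyzed as if the samples were independent.
\item[(b)] The critic's random matrix is positive semidefinite at every state. Its Markovian fluctuation therefore never has to be estimated in the term that is quadratic in the tracking error. A single scalar test function remains.
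\item[(c)] Up to an additive constant, the sampling kernel is the linear part of the Bellman operator. Thus the kernel estimate behind (a) also gives all the Lipschitz properties of the gradient and of the critic's target (Lemma~\ref{lem:reg}).
\end{itemize}
Theorems~\ref{thm:critic} and~\ref{thm:ac} below imply Theorems 1 and 2 of \citet{xu2020}. Theorem~\ref{thm:nac} gives the rates of their Theorem 3, but it measures distribution mismatch along the iterates rather than at the initial policy. Proposition~\ref{prop:ex} shows that the version with the initial policy is false.

\subsection{Related Work}

{\bf Two time-scale AC and NAC.} \citet{wu2020} obtained the complexity $\widetilde\cO(\epsilon^{-2.5})$ for average-reward AC with fixed features. Like \citet{xu2020}, they condition on the past one mixing time earlier \citep{bhandari2018} and use the auxiliary chain of \citet{zou2019}. \citet{hong2023} obtained the exponents $2/5$ and $1/4$ in a bilevel framework with sampling oracles. Once the bias is removed, our tracking recursion is the standard one used there, and we solve it by an induction that goes back to \citet{chung1954}. The potential function and the transfer error in the NAC proof come from \citet{agarwal2021}.

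{\bf Other single-loop algorithms.} Better complexities are known with other critics, stepsizes or assumptions \citep{chen2023,wang2024,hamza2026}. The closest of these is \citet{wang2024}, which treats a compatible multi-step temporal difference critic with constant stepsizes and a nonsingular Fisher matrix. These results do not contain the theorems considered here, and their proofs also work with mixing-time windows.

{\bf Controlled Markov noise.} The usual alternative to a window is the Poisson equation \citep{benveniste1990,karimi2019,chandak2025}, which also avoids logarithmic losses. It requires kernel perturbation bounds, and the first step of Lemma~\ref{lem:reg} is a classical bound of this kind. It then splits the noise into martingale and correction terms, which must be carried through each recursion. Lemma~\ref{lem:bias} removes this second stage. Its closest precedent known to us is Proposition 4 of \citet{andrieu2006} on adaptive Monte Carlo. That result bounds the bias by one stepsize for a fixed test function and kernels with a common invariant law. In our setting both the function and the law move with the iterates. For AC, \citet{hu2025} also avoid mixing times, using a contraction argument for state distributions.

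\section{Preliminaries}

This section recalls the setting of \citet{xu2020} and fixes notation.

\subsection{Problem Formulation}

Consider a Markov decision process with measurable state and action spaces, transition kernel $\sP$, initial law $\zeta$, rewards $|r(s,a,s')|\le r_{\max}$ and discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. A policy $\pi$ has value functions $V_\pi,Q_\pi$, both bounded by $r_{\max}H$, and advantage $A_\pi=Q_\pi-V_\pi$. Its objective value and visitation measures are
\[
J(\pi)=(1-\gamma)\E_\zeta V_\pi,\qquad
\mu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t\in\cdot),\qquad
\nu_\pi(ds,da)=\mu_\pi(ds)\pi(da|s).
\]
Thus $|J|\le r_{\max}$. \citet{xu2020} work with $J$ in the AC analysis and with the unnormalized return $HJ$ in the NAC analysis, and we do the same.

The policies $\pi_w$, $w\in\R^d$, have positive densities that are differentiable in $w$, with score $\phi_w(s,a)=\nabla_w\log\pi_w(a|s)$. We abbreviate $\pi_w$ to $w$ in subscripts and arguments. The centering of the score, the policy gradient theorem \citep{sutton2000} and the performance difference identity \citep{kakade2002} state that
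\begin{equation}\label{eq:standard}
\int\phi_w(s,a)\pi_w(da|s)=0,\qquad
\nabla J(w)=\E_{\nu_w}[Q_w\phi_w],\qquad
J(\pi)-J(w)=\E_{\nu_\pi}[A_w].
\end{equation}
Kernels and measures act on functions by integration. For example, $\pi_w$ integrates out the action. Define
\[
M_w=\pi_w(\phi_w\phi_w^\top),\qquad b_w=\pi_w(Q_w\phi_w),
\]
which are functions of the state. Then $M_w(s)\succeq0$, the Fisher matrix is $F(w)=\mu_wM_w$, and $\nabla J(w)=\mu_wb_w$. For $\lambda>0$, set
\[
\theta_w^\lambda=(F(w)+\lambda I)^{-1}\nabla J(w),\qquad \theta_w^*=F(w)^\dagger\nabla J(w).
\]
If $F(w)u=0$, then $\phi_w^\top u=0$ almost surely under $\nu_w$, so $u\perp\nabla J(w)$. Hence $F(w)\theta_w^*=\nabla J(w)$, and $\theta_w^*$ attains the minimum in
\[
\za=\sup_w\min_\theta\E_{\nu_w}\big[(A_w-\phi_w^\top\theta)^2\big].
\]
It also follows that $\theta_w^*-\theta_w^\lambda=\lambda(F(w)+\lambda I)^{-1}\theta_w^*$. Since $\theta_w^*$ lies in the range of $F(w)$,
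\begin{equation}\label{eq:Cr}
\|\theta_w^*-\theta_w^\lambda\|\le C_r\lambda,\qquad C_r:=\sup_w\|F(w)^\dagger\theta_w^*\|.
\end{equation}
Letting $\lambda\downarrow0$ shows that $C_r$ is the least constant for which this inequality holds for all $w$ and $\lambda$. It is therefore no larger than the constant of the same name in \citet{xu2020}. Because it can be infinite, we also give bounds that do not involve it.

\subsection{Two Time-scale AC and NAC Algorithms}

The stepsizes are deterministic, with $\alpha_t=\Theta((t+1)^{-\sigma})$, $\beta_t=\Theta((t+1)^{-\nu})$ and $0<\nu<\sigma\le1$. Let $\Pi$ be the projection onto the ball $\{\|\theta\|\le R\}$, where $R\le C_RH$. This ball contains $\theta_0$ and every $\theta^\lambda_w$; for the latter it suffices that it contain every $\theta_w^*$.

At time $t$, draw $a_t$ and $a_t'$ independently from $\pi_{w_t}(\cdot|s_t)$. With fresh randomness, run $\sP$ and $\pi_{w_t}$ from $(s_t,a_t)$ for an independent number $L$ of steps, where $\mathbb P(L>k)=\gamma^{k/2}$. From the rewards $r_k$ of this rollout, form $\widehat Q_t=\sum_{0\le k<L}\gamma^{k/2}r_k$. With $\phi_t=\phi_{w_t}(s_t,a_t)$, the updates are
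\begin{align*}
g_t&=(\widehat Q_t-\phi_t^\top\theta_t)\phi_t-\widehat Q_t\,\phi_{w_t}(s_t,a_t')-\lambda\theta_t,
&\theta_{t+1}&=\Pi(\theta_t+\beta_tg_t),\\
w_{t+1}&=w_t+\alpha_t\phi_t\phi_t^\top\theta_t\quad\text{(AC)},
&w_{t+1}&=w_t+\alpha_t\theta_t\quad\text{(NAC)}.
\end{align*}
The next state is drawn from $\widetilde\sP(\cdot|s_t,a_t)=\gamma\sP(\cdot|s_t,a_t)+(1-\gamma)\zeta$. After $T\ge2$ iterations the output is $w_{\hat T}$, where $\hat T\in\{0,\dots,T-1\}$ is independent of the run and $\mathbb P(\hat T=t)\propto\alpha_t$.

The estimate $\widehat Q_t$ is conditionally unbiased for $Q_{w_t}(s_t,a_t)$. Since $\sum_k\gamma^{k/2}\le2H$, we have $|\widehat Q_t|\le2r_{\max}H$, and an iteration uses at most $3H$ transitions in expectation.

Write $z_t=(w_t,\theta_t)$, and let $\cF_t$ be the history just before $a_t$ is drawn, so that $z_t$ and $s_t$ are $\cF_t$-measurable. Given $\cF_t$, the state $s_{t+1}$ has law $K_{w_t}(s_t,\cdot)$, where $K_w=\pi_w\widetilde\sP$. The definition of $\mu_w$ gives $\mu_wK_w=\mu_w$.

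\subsection{Technical Assumptions}

\begin{assumption}\label{as:smooth}
For all $w,w',s,a$, we have $\|\phi_w(s,a)\|\le C_\phi$ and
\[
\|\phi_w(s,a)-\phi_{w'}(s,a)\|\le L_\phi\|w-w'\|,\qquad
\|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_{TV}\le C_\pi\|w-w'\|.
\]
\end{assumption}

\begin{assumption}\label{as:mix}
There are $\kappa>0$ and $\rho\in(0,1)$ such that $\|K_w^k(s,\cdot)-\mu_w\|_{TV}\le\kappa\rho^k$ for all $w$, $s$ and $k\ge0$.
\end{assumption}

\citet{xu2020} assume this mixing for $\sP$ as well, which we do not need. Since $K_w(s,\cdot)\ge(1-\gamma)\zeta$, Assumption~\ref{as:mix} always holds with $\kappa=1$ and $\rho=\gamma$. Its only role is to separate the mixing constants from the powers of $H$.

Throughout, $C$ and the constants in $\cO(\cdot)$ may depend on $r_{\max},C_\phi,L_\phi,C_\pi,\kappa,\rho,\lambda,C_R$ and the stepsize schedules, as in the original analysis. They do not otherwise depend on $\gamma$, and they do not depend on $t$, $T$ or $\epsilon$.

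\section{Main Results}

We treat the critic first and then the two actors. Assumptions~\ref{as:smooth} and~\ref{as:mix} are in force in all three theorems.

\subsection{Convergence of the Critic's Tracking Error}

\begin{theorem}\label{thm:critic}
For both AC and NAC, and for every $t\ge0$,
\[
\E\|\theta_t-\theta_{w_t}^\lambda\|^2\le CH^2\cdot
\begin{cases}
(t+1)^{-\nu},&\sigma\ge1.5\nu,\\
(t+1)^{-2(\sigma-\nu)},&\nu<\sigma<1.5\nu.
\end{cases}
\]
\end{theorem}

This is Theorem 1 of \citet{xu2020} without the factor $\log^2t$ in the first case. The full proof is in Appendix~\ref{app:critic}.

\begin{proof}[Proof Sketch]
Positivity of $M_w(s)$ and Lemma~\ref{lem:bias} show that the critic moves toward its target, up to a bias of order $H^2\beta_t$. Young's inequality absorbs the motion of the target. One induction solves the resulting recursion.
\end{proof}

\subsection{Convergence of Two Time-scale AC}

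\begin{theorem}\label{thm:ac}
Run AC with $\nu=\frac23\sigma$, and put $B_\lambda=\lambda\min\{C_\phi^3C_rr_{\max}H,\ r_{\max}^2H^2/4\}$. Then
\[
\E\|\nabla J(w_{\hat T})\|^2\le B_\lambda+CH^2\cdot
\begin{cases}
T^{-(1-\sigma)},&\sigma>3/5,\\
T^{-2/5}\log T,&\sigma=3/5,\\
T^{-2\sigma/3},&\sigma<3/5.
\end{cases}
\]
For $\sigma=3/5$ and $0<\epsilon\le1$, the last term is at most $\epsilon$ after $\cO(H^6\epsilon^{-2.5}\log^{2.5}(2H/\epsilon))$ expected samples. It is at most $\epsilon+H\lambda$ after $\cO(H^5\epsilon^{-2.5})$ expected samples.
\end{theorem}

Each rate improves Theorem 2 of \citet{xu2020} by a factor $\log^2T$. The first entry in $B_\lambda$ is their regularization error. The second shows that this error is $\cO(\lambda)$ even when $C_r=\infty$.

The second sample count implies their stated count $\cO(H^5\epsilon^{-2.5}\log^3(1/\epsilon))$ for accuracy $\epsilon+\cO(\lambda)$, where $\cO(\lambda)$ likewise contains a factor $H$. It relies on that tolerance and on the dependence of the constants on $\lambda$, so the first count is the more informative one. For comparison with the first count, inverting their rate gives $H^6\epsilon^{-2.5}\log^{7.5}(2H/\epsilon)$. The full proof is in Appendix~\ref{app:ac}.

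\begin{proof}[Proof Sketch]
Lemma~\ref{lem:bias} replaces the actor's direction by $F(w_t)\theta_t$. Completing a square compares this direction with the gradient. We then sum the ascent inequality and insert Theorem~\ref{thm:critic}.
\end{proof}

\subsection{Convergence of Two Time-scale NAC}

Let $\pi^*$ be an optimal policy. Define the potential and the transfer error by
\[
D(w)=\E_{\nu_{\pi^*}}\Big[\log\frac{\pi^*(a|s)}{\pi_w(a|s)}\Big]\ge0,\qquad
\cE(w)=\E_{\nu_{\pi^*}}\big[A_w-\phi_w^\top\theta_w^\lambda\big].
\]
The chain rule for relative entropy gives $D(w_0)\le\log\|\nu_{\pi^*}/\nu_{w_0}\|_\infty$. Thus $D(w_0)$ is finite whenever the mismatch coefficient of \citet{xu2020} is finite.

\begin{theorem}\label{thm:nac}
Run NAC with $\nu=\frac23\sigma$ and $D(w_0)<\infty$. With constants that may also depend on $D(w_0)$,
\[
H\big(J(\pi^*)-\E J(w_{\hat T})\big)\le H\,\E\,\cE(w_{\hat T})+CH^2\cdot
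\begin{cases}
T^{-(1-\sigma)},&\sigma>3/4,\\
T^{-1/4}\log T,&\sigma=3/4,\\
T^{-\sigma/3},&\sigma<3/4.
\end{cases}
\]
If $\|\nu_{\pi^*}/\nu_{w_t}\|_\infty\le\Gamma$ almost surely for all $t<T$, then
\begin{equation}\label{eq:floor}
H\,\E\,\cE(w_{\hat T})\le H\sqrt{\Gamma\za}+C_\phi C_rH\lambda.
\end{equation}
For $\sigma=3/4$ and $0<\epsilon\le1$, the term $CH^2T^{-1/4}\log T$ is at most $\epsilon$ after $\cO(H^9\epsilon^{-4}\log^4(2H/\epsilon))$ expected samples. It is at most $\epsilon+H\lambda$ after $\cO(H^9\epsilon^{-4})$ expected samples.
\end{theorem}

Each rate improves Theorem 3 of \citet{xu2020} by a factor $\log T$. With their choice $\lambda=\cO(\sqrt{\za})$, the second count and \eqref{eq:floor} give their count $\cO(H^9\epsilon^{-4}\log^2(1/\epsilon))$ for accuracy $\epsilon+\cO(\sqrt{\za})$. As for AC, this uses the tolerance in the target; inverting their rate directly gives an eighth power of the logarithm. The full proof is in Appendix~\ref{app:nac}.

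\begin{proof}[Proof Sketch]
A step along $\theta_{w_t}^\lambda$ decreases $D$ by $\alpha_t$ times the optimality gap, up to the transfer error and a second-order term. Using $\theta_t$ instead costs a constant times $\alpha_t\|\theta_t-\theta_{w_t}^\lambda\|$. We sum and insert Theorem~\ref{thm:critic}.
\end{proof}

The non-vanishing term printed by \citet{xu2020} is \eqref{eq:floor} with $\Gamma=H\|\nu_{\pi^*}/\nu_{w_0}\|_\infty$. Their derivation needs $\nu_{w_t}\ge(1-\gamma)\nu_{w_0}$, and whenever this holds, Theorem~\ref{thm:nac} gives their bound. A comparison of this kind is available in \citet{agarwal2021}, where trajectories start from a fixed state-action law. Here a restart draws only the state, and both the comparison and the printed bound can fail.

\begin{proposition}\label{prop:ex}
There is a one-state instance that satisfies the assumptions of \citet{xu2020}, has $C_r<\infty$, and on which NAC obeys
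\[
\lim_{T\to\infty}\big(J(\pi^*)-\E J(w_{\hat T})\big)>
\sqrt{H^3\norm{\nu_{\pi^*}/\nu_{w_0}}_\infty\za}+C_\phi C_rH\lambda .
\]
\end{proposition}

The example is given in Appendix~\ref{app:ex}. It plays no part in the proofs of the theorems.

\section{Conclusion}

We derived the finite-sample rates of two time-scale AC and NAC from a bound on the powers of the centered sampling kernel and one telescoping sum. The argument removes the logarithms caused by mixing-time windows and needs no ergodicity of the original transition kernel. Since the bias lemma uses only the size of the updates, it applies equally to other algorithms whose parameters move slowly along a uniformly ergodic chain with a Lipschitz kernel.

\appendix
\bigskip
\noindent{\Large\bf Appendices}

\section{Supporting Lemmas}\label{app:lemmas}

We first record what is needed from the updates. Given $\cF_t$, the action $a_t'$ is independent of $\widehat Q_t$ and its score has mean zero. Therefore
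\begin{equation}\label{eq:mean}
\E[g_t|\cF_t]=b_{w_t}(s_t)-(M_{w_t}(s_t)+\lambda I)\theta_t .
\end{equation}
Both $|\widehat Q_t|$ and $\|\theta_t\|$ are at most $CH$, the projection is nonexpansive, and $\alpha_t\le C\beta_t$. Therefore
\begin{equation}\label{eq:steps}
\|g_t\|\le CH,\qquad \|w_{t+1}-w_t\|\le CH\alpha_t,\qquad \|z_{t+1}-z_t\|\le CH\beta_t .
\end{equation}

Vectors carry the Euclidean norm, and functions of $s$ or $(s,a)$ carry the supremum norm. Matrices, signed kernels and signed measures carry the corresponding operator norms. For a family $X_z$ of such objects, indexed by $z=(w,\theta)$ with $\|\theta\|\le R$, put
\[
[X]=\sup_z\|X_z\|+\sup_{z\ne z'}\frac{\|X_z-X_{z'}\|}{\|z-z'\|}.
\]
This norm satisfies the product rule $[XY]\le[X][Y]$ for pointwise products, inner products, compositions of kernels, and kernels applied to functions. The coordinate $\theta$ has $[\theta]\le R+1\le CH$.

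Define the centered kernel $N_w$ by $N_wf=K_wf-\mu_wf$. The following two lemmas are proved in Appendix~\ref{app:lemmaproofs}.

\begin{lemma}[Regularity]\label{lem:reg}
For every $k\ge0$, $[N^k]\le C(k+1)\rho^k$. Moreover, $[M]$, $[b]$, $[F]$, $[\nabla J]$ and $[\theta^\lambda]$ are at most $C$.
\end{lemma}

\begin{lemma}[Bias]\label{lem:bias}
Let $f_z(s)$ be real-valued and measurable, with $[f]<\infty$ and $\mu_wf_z=0$ for every $z=(w,\theta)$. Then, for every $t\ge0$,
\[
|\E f_{z_t}(s_t)|\le C[f]H\beta_t .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:critic}}\label{app:critic}

Write $e_t=\theta_t-\theta_{w_t}^\lambda$, $x_t=\E\|e_t\|^2$ and $p=\min\{\nu,2(\sigma-\nu)\}\in(0,1)$.

\textbf{Step 1.} \emph{Removing the bias.} Take
\[
f_z(s)=\ip{\theta-\theta_w^\lambda}{b_w(s)-(M_w(s)+\lambda I)\theta_w^\lambda}.
\]
The definition of $\theta_w^\lambda$ gives $\mu_wf_z=0$, and Lemma~\ref{lem:reg} gives $[f]\le CH$. By \eqref{eq:mean}, the inequality $M_w(s)\succeq0$ and Lemma~\ref{lem:bias},
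\begin{equation}\label{eq:drift}
\E\ip{e_t}{g_t}=\E f_{z_t}(s_t)-\E\ip{e_t}{(M_{w_t}(s_t)+\lambda I)e_t}\le CH^2\beta_t-\lambda x_t .
\end{equation}

\textbf{Step 2.} \emph{Deriving the recursion.} Let $\Delta_t=\theta_{w_{t+1}}^\lambda-\theta_{w_t}^\lambda$. Lemma~\ref{lem:reg} and \eqref{eq:steps} give $\|\Delta_t\|\le CH\alpha_t$. The projection fixes $\theta_{w_{t+1}}^\lambda$, so Young's inequality yields
\begin{align*}
\|e_{t+1}\|^2&\le\|e_t+\beta_tg_t-\Delta_t\|^2\\
&\le\|e_t\|^2+2\beta_t\ip{e_t}{g_t}+\lambda\beta_t\|e_t\|^2+\frac{\|\Delta_t\|^2}{\lambda\beta_t}+\|\beta_tg_t-\Delta_t\|^2 .
\end{align*}
Take expectations and use \eqref{eq:steps} and \eqref{eq:drift}. Since $\beta_t^2+\alpha_t^2/\beta_t\le C\beta_t(t+1)^{-p}$, there is a constant $C_1$ with
\[
x_{t+1}\le(1-\lambda\beta_t)x_t+C_1H^2\beta_t(t+1)^{-p}.
\]

\textbf{Step 3.} \emph{Solving the recursion.} Since $0<\nu<1$, there is a constant $t_0$ such that $2/(t+2)\le\lambda\beta_t\le1$ for $t\ge t_0$. Since $x_t\le4C_R^2H^2$, we can choose a constant $C_2\ge2C_1/\lambda$ such that $x_t\le C_2H^2(t+1)^{-p}$ for $t\le t_0$. If this bound holds at some $t\ge t_0$, then
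\[
x_{t+1}\le\frac{C_2H^2}{(t+1)^p}\Big(1-\frac{\lambda\beta_t}2\Big)
\le\frac{C_2H^2}{(t+1)^p}\cdot\frac{t+1}{t+2}\le\frac{C_2H^2}{(t+2)^p}.
\]
Hence it holds for all $t$. \qed

\section{Proof of Theorem~\ref{thm:ac}}\label{app:ac}

\textbf{Step 1.} \emph{Removing the bias.} By Lemma~\ref{lem:reg}, $\nabla J$ is $C$-Lipschitz. With \eqref{eq:steps}, this gives
\[
\E[J(w_{t+1})-J(w_t)\,|\,\cF_t]\ge\alpha_t\ip{\nabla J(w_t)}{M_{w_t}(s_t)\theta_t}-CH^2\alpha_t^2 .
\]
The function $f_z(s)=\ip{\nabla J(w)}{(M_w(s)-F(w))\theta}$ has $\mu_wf_z=0$ and $[f]\le CH$. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:ascent}
\E[J(w_{t+1})-J(w_t)]\ge\alpha_t\E\ip{\nabla J(w_t)}{F(w_t)\theta_t}-CH^2\alpha_t\beta_t .
\end{equation}

\textbf{Step 2.} \emph{Comparing with the gradient.} Fix $w$ and drop it from the notation. Put $G=F+\lambda I$, $v=\nabla J=G\theta^\lambda$, $u=F\theta^\lambda$ and $e=\theta-\theta^\lambda$. The symmetric matrices $F$ and $G$ commute, so $\ip{v}{F\theta}=\ip{u}{G\theta}=\ip{u}{v+Ge}$. Since $v-u=\lambda\theta^\lambda$,
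\begin{equation}\label{eq:square}
2\ip{v}{F\theta}\ge2\ip uv-\|u\|^2-\|Ge\|^2=\|v\|^2-\|\lambda\theta^\lambda\|^2-\|Ge\|^2 .
\end{equation}
We claim that $\|\lambda\theta^\lambda\|^2\le B_\lambda$. For the first entry of $B_\lambda$, use \eqref{eq:Cr} and multiply the bounds
\[
\|\lambda\theta^\lambda\|\le\|v\|\le C_\phi r_{\max}H,\qquad
\|\lambda\theta^\lambda\|=\|F(\theta^*-\theta^\lambda)\|\le C_\phi^2C_r\lambda .
\]
For the second, put $y=\phi^\top\theta^\lambda$ and note that $\lambda\|\theta^\lambda\|^2=\langle v-u,\theta^\lambda\rangle=\E_{\nu_w}[Qy-y^2]\le r_{\max}^2H^2/4$.

\textbf{Step 3.} \emph{Summing over the iterations.} Combining \eqref{eq:ascent}, \eqref{eq:square} and Theorem~\ref{thm:critic} gives
\[
\alpha_t\big(\E\|\nabla J(w_t)\|^2-B_\lambda\big)\le2\,\E[J(w_{t+1})-J(w_t)]+CH^2(t+1)^{-5\sigma/3}.
\]
Sum over $t<T$, use $|J|\le r_{\max}$, and divide by $\sum_{t<T}\alpha_t\ge T^{1-\sigma}/C$. We obtain
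\[
\E\|\nabla J(w_{\hat T})\|^2\le B_\lambda+CH^2T^{\sigma-1}\sum_{t=1}^Tt^{-5\sigma/3}.
\]
The sum is $\cO(1)$, $\cO(\log T)$ or $\cO(T^{1-5\sigma/3})$ in the three cases of the theorem.

An iteration costs at most $3H$ expected samples, so the first count follows by solving $CH^2T^{-2/5}\log T\le\epsilon$. For the second, take $T=\lceil cH^4\epsilon^{-2.5}\rceil$ and use $T^{-2/5}\log T\le CT^{-3/8}$. The last term is then at most $Cc^{-3/8}\sqrt{H\epsilon}$. For a large constant $c$, this is at most $\sqrt{\lambda H\epsilon}\le\epsilon+H\lambda$. \qed

\section{Proof of Theorem~\ref{thm:nac}}\label{app:nac}

\textbf{Step 1.} \emph{Decreasing the potential.} The function $w\mapsto\log\pi_w(a|s)$ is $C_\phi$-Lipschitz and has an $L_\phi$-Lipschitz gradient. Split the actor's step into $\alpha_t\theta_{w_t}^\lambda$ followed by $\alpha_te_t$, where $e_t=\theta_t-\theta_{w_t}^\lambda$. Using smoothness for the first part and the Lipschitz bound for the second,
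\[
D(w_t)-D(w_{t+1})\ge\alpha_t\E_{\nu_{\pi^*}}[\phi_{w_t}^\top\theta_{w_t}^\lambda]
-\tfrac12L_\phi\alpha_t^2\|\theta_{w_t}^\lambda\|^2-C_\phi\alpha_t\|e_t\|.
\]
By \eqref{eq:standard}, the expectation on the right equals $J(\pi^*)-J(w_t)-\cE(w_t)$. Lemma~\ref{lem:reg} gives $\|\theta_{w_t}^\lambda\|\le C$, and Theorem~\ref{thm:critic} gives $\E\|e_t\|\le CH(t+1)^{-\sigma/3}$. Hence
\[
\alpha_t\E[J(\pi^*)-J(w_t)-\cE(w_t)]\le\E[D(w_t)-D(w_{t+1})]+CH(t+1)^{-4\sigma/3}.
\]

\textbf{Step 2.} \emph{Summing over the iterations.} Since $D\ge0$, summing as before yields
\[
\E[J(\pi^*)-J(w_{\hat T})-\cE(w_{\hat T})]\le CT^{\sigma-1}\Big(D(w_0)+H\sum_{t=1}^Tt^{-4\sigma/3}\Big).
\]
Multiplying by $H$ gives the three rates. By \eqref{eq:Cr}, the Cauchy--Schwarz inequality and a change of measure,
\[
\cE(w)\le\E_{\nu_{\pi^*}}[A_w-\phi_w^\top\theta_w^*]+C_\phi C_r\lambda
\le\sqrt{\norm{\nu_{\pi^*}/\nu_w}_\infty\za}+C_\phi C_r\lambda,
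\]
which proves \eqref{eq:floor}.

The first sample count follows by solving $CH^2T^{-1/4}\log T\le\epsilon$. For the second, take $T=\lceil cH^8\epsilon^{-4}\rceil$ and use $T^{-1/4}\log T\le CT^{-3/16}$. The term is then at most $Cc^{-3/16}\sqrt{H\epsilon}$, which is at most $\epsilon+H\lambda$ for a large constant $c$. \qed

\section{Proof of Supporting Lemmas}\label{app:lemmaproofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
\textbf{Step 1.} \emph{Bounding the kernel powers.} Assumption~\ref{as:smooth} gives $[\pi],[\phi]\le C$, and hence $[K],[M]\le C$. By invariance of $\mu_w$, we have $N_w^kf=K_w^kf-\mu_wf$ for $k\ge1$. Assumption~\ref{as:mix} therefore gives $\|N_w^k\|\le C\rho^k$, and $(I-N_w)^{-1}=\sum_{k\ge0}N_w^k$ has norm at most $C$.

The measure $\mu_w-\mu_{w'}$ annihilates constants, so
\[
(\mu_w-\mu_{w'})(I-N_w)=(\mu_w-\mu_{w'})(I-K_w)=\mu_{w'}(K_w-K_{w'}).
\]
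Multiplying on the right by $(I-N_w)^{-1}$ shows that $[\mu]\le C$, and thus $[N]\le C$. The bound on $[N^k]$ now follows from
\[
N_w^k-N_{w'}^k=\sum_{i=0}^{k-1}N_w^i(N_w-N_{w'})N_{w'}^{k-1-i}.
\]

\textbf{Step 2.} \emph{Bounding the remaining quantities.} Let $\bar r(s,a)$ be the mean reward. The Bellman equation is $V_w=\pi_w\bar r+\gamma\pi_w\sP V_w$, and $\gamma\pi_w\sP V_w$ differs from $N_wV_w$ by a constant function. Hence $(I-N_w)V_w-\pi_w\bar r$ is constant. Since $(I-N_w)^{-1}$ fixes constants, $V_w$ differs by a constant from
\[
U_w=\sum_{k\ge0}N_w^k\,\pi_w\bar r ,
\]
and $[U]\le C$ by Step 1. Now $Q_w=\bar r+\gamma\sP V_w$, and constants do not affect $b_w$ because the score is centered. Thus
\[
b_w=\pi_w\big((\bar r+\gamma\sP U_w)\phi_w\big).
\]
The product rule bounds $[b]$, $[F]=[\mu M]$ and $[\nabla J]=[\mu b]$ by $C$. Finally, $G_w=F(w)+\lambda I$ satisfies $\|G_w^{-1}\|\le1/\lambda$ and $G_w^{-1}-G_{w'}^{-1}=G_w^{-1}(G_{w'}-G_w)G_{w'}^{-1}$. Therefore $[\theta^\lambda]\le[G^{-1}][\nabla J]\le C$.
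\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
Put $f_z^k=K_w^kf_z$. Since $\mu_wf_z=0$, we also have $f_z^k=N_w^kf_z$. Hence $\|f_z^k\|\le C\rho^k[f]$ by Assumption~\ref{as:mix}, and $[f^k]\le C(k+1)\rho^k[f]$ by Lemma~\ref{lem:reg}. Fix $t$ and set
\[
m_j=\E f_{z_j}^{\,t-j}(s_j),\qquad 0\le j\le t .
\]
We must bound $m_t$, and we know that $|m_0|\le C\rho^t[f]$.

Let $j<t$ and $k=t-1-j$. Given $\cF_j$, the parameter $z_j$ is fixed and $s_{j+1}$ has law $K_{w_j}(s_j,\cdot)$. Therefore $m_j=\E f_{z_j}^k(s_{j+1})$. By \eqref{eq:steps},
\[
|m_{j+1}-m_j|=\big|\E\big[f_{z_{j+1}}^k(s_{j+1})-f_{z_j}^k(s_{j+1})\big]\big|\le C[f^k]H\beta_j .
\]
The Lipschitz bound is uniform in the state, so the dependence between $z_{j+1}$ and $s_{j+1}$ does not matter here. Summing over $j$ gives
\[
|m_t|\le C[f]\Big(\rho^t+H\sum_{k=0}^{t-1}(k+1)\rho^k\beta_{t-1-k}\Big).
\]
For $0\le k<t$ we have $t+1\le(k+2)(t-k)$, and so $\beta_{t-1-k}\le C(k+2)\beta_t$. Since $\rho^t\le C\beta_t$ and $\sum_k(k+1)(k+2)\rho^k\le C$, the lemma follows.
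\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\textbf{Step 1.} \emph{Constructing the instance.} Take one state, $\gamma=1/2$, actions $(i,j)\in\{0,1\}^2$ and reward $i$. Let $h$ be smooth, with $h=-1$ on $(-\infty,-1]$, $h=1$ on $[1,\infty)$ and $h'>0$ on $(-1,1)$. Put $\delta=1/256$ and let $0<\eta<1/8$. Under $\pi_w$, $w\in\R$, the bits $i$ and $j$ are independent, with means
\[
p(w)=\tfrac12+(\tfrac12-\delta)h(w),\qquad q(w)=\tfrac12+\eta\,h(w/2).
\]
Then $J(w)=p$, $J(\pi^*)=1$, $A_w=i-p$ and
\[
\phi_w=\frac{p'\,(i-p)}{p(1-p)}+\frac{q'\,(j-q)}{q(1-q)}.
\]
The score is smooth and vanishes for $|w|\ge2$, so Assumption~\ref{as:smooth} holds. Every mixing assumption holds because there is one state. The function $F$ is continuous and positive on $[-1,1]$, and $\nabla J=0$ outside this interval. Hence $C_r$ and $\sup_w|\theta_w^*|$ are finite.

\textbf{Step 2.} \emph{Evaluating the printed bound.} Where $p(1-p)\le2\delta$, the choice $\theta=0$ has mean square error at most $2\delta$. The set where $p(1-p)\ge2\delta$ is a compact subset of $(-1,1)$ that does not depend on $\eta$. On it, the choice $\theta=p(1-p)/p'$ has mean square error $\theta^2(q')^2/(q(1-q))$, which tends to zero uniformly as $\eta\to0$. Fix $\eta$ so small that $\za\le2\delta$.

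Take $w_0=2$. Both actions with $i=1$ then have probability at least $1/4$, so $\|\nu_{\pi^*}/\nu_{w_0}\|_\infty\le4$. The square root in the proposition is at most $\sqrt{8\cdot4\cdot2\delta}=1/2$. Fix $\lambda\in(0,1)$ so small that $C_\phi C_rH\lambda\le1/4$.

\textbf{Step 3.} \emph{Following the iterates.} Take $\theta_0=-4$, $R=\max\{4,\sup_w|\theta_w^*|\}$, $\alpha_t=(t+1)^{-3/4}$ and $\beta_t=(t+1)^{-1/2}$. Then $w_1=-2$. Whenever $|w_t|\ge2$, the score vanishes and $\theta_{t+1}=(1-\lambda\beta_t)\theta_t$. By induction, $\theta_t<0$ and $w_t\le-2$ for all $t\ge1$. Since $\mathbb P(\hat T=0)\to0$, the expected optimality gap tends to $1-\delta>3/4$. \qed

\end{document}
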